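\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\D}{\widehat{\mathbf{D}}_n}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\heading}[1]{\vskip 4mm\noindent #1\nopagebreak\vskip 3mm\nopagebreak\noindent\ignorespaces}

\begin{document}

\begin{center}
{\Large \textbf{Asymptotic normality of a kernel measure of joint dependence for any number of functional variables}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} A weighted estimator of the $d$-variable Hilbert-Schmidt independence criterion ($d$HSIC) is known to be asymptotically normal, with or without joint independence, when $d$ and the distribution are fixed and the kernels are bounded. We prove a Berry-Esseen bound with an absolute constant that holds for every $d$ and every sample size $n$, allows unbounded kernels, and has a studentized version. For bounded kernels and a non-vanishing variance, a moment condition on the marginals alone gives the rate $n^{-1/2}$ under arbitrary dependence, even if $d$ is much larger than $n$. Without this condition the worst-case error is exactly of order $\min(1,d/\sqrt n)$, and no estimator at all is uniformly asymptotically normal at the root-$n$ scale unless $d=o(\sqrt n)$. Under joint independence we find the exact order of the error, and hence a necessary and sufficient condition for normality.

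\heading{1. INTRODUCTION}
Many models for several random curves assume that some of them are jointly independent, a property that pairwise tests cannot establish. To measure departures from it, Pfister et al. (2018) extended the Hilbert-Schmidt independence criterion of Gretton et al. (2005) to $d$ variables. The empirical version of their criterion, $d$HSIC, has a weighted chi-square limit under joint independence, so it is usually calibrated by resampling. Using a device of Ahmad (1993) and Makigusa and Naito (2020), Manfoumbi Djonguet and Nkiet (2022) inserted weights into this estimator and proved that it becomes asymptotically normal under the null hypothesis as well as under the alternative. Their theorem concerns bounded kernels, a fixed distribution and a fixed $d$, and it gives no rate. Normal null limits have also been obtained with shrinking bandwidths (Li and Yuan (2019)), by sample splitting (Shekhar et al. (2023) for two variables, Liu et al. (2025) for several), and by a martingale construction (Laumann et al. (2026), after Chatterjee and Ramdas (2025)). In these results too the number of variables is fixed. When it grows, normal approximations are known for statistics built from pairs (Yao et al. (2018)) or from interactions of bounded order (B\"ucher and Pakzad (2024)). We know of none for $d$HSIC, and Yao et al. (2018) pointed out that its behaviour is unclear when $d$ is large compared with $n$.

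In this paper we replace the theorem of Manfoumbi Djonguet and Nkiet (2022) by a finite-sample bound in which $d$ does not appear. Its place is taken by a scalar $b$, which is always at most $d$ and is bounded under pairwise independence or under a mild condition on the marginals. We then show that the resulting rates cannot be improved. The main step is to find a Hilbert norm in which the tensor product of $d$ mean embeddings is smooth uniformly in $d$. The passage from smoothness to a normal approximation rests on an inequality of Chen and Shao (2007), as in the delta-method bounds of Pinelis and Molzon (2016), whose approach gives the rate $n^{-1/2}$ for bounded kernels and fixed $d$. Section 2 recalls $d$HSIC and defines $b$. Section 3 contains the main theorem and the resulting test and confidence interval. Lower bounds and examples on functional data are given in Section 4, and Section 5 collects the proofs.

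\heading{2. $d$HSIC AND THE EFFECTIVE NUMBER OF VARIABLES}
Let $d\geq2$ and $X=(X^{(1)},\dots,X^{(d)})$, where $X^{(\ell)}$ takes values in a measurable space $\mathcal X_\ell$. Let $K_\ell$ be a measurable positive definite kernel on $\mathcal X_\ell$ whose reproducing kernel Hilbert space $\mathcal H_\ell$ is separable. The kernel $K(x,y)=\prod_\ell K_\ell(x^{(\ell)},y^{(\ell)})$ reproduces $\mathcal H=\mathcal H_1\otimes\cdots\otimes\mathcal H_d$. We observe independent copies $X_1,\dots,X_n$ of $X$. The number $d$, the spaces, the kernels and the distribution may all depend on $n$. Unless stated otherwise, $C$ and $c$ denote positive absolute constants. We always assume:

\bigskip
\noindent$(\mathscr A_1):$ $\E K(X,X)\leq1$ and $\E K_\ell(X^{(\ell)},X^{(\ell)})\leq1$ for $\ell=1,\dots,d$.

\bigskip
\noindent Whenever these expectations are finite, this is achieved by rescaling the kernels. Bounded kernels can be rescaled to satisfy the stronger condition

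\bigskip
\noindent$(\mathscr A_1^*):$ $K_\ell(t,t)\leq1$ for all $t\in\mathcal X_\ell$ and $\ell=1,\dots,d$.

\bigskip
\noindent Put $m=\E K(X,\cdot)$, $m_\ell=\E K_\ell(X^{(\ell)},\cdot)$, $\nu=m_1\otimes\cdots\otimes m_d$ and
\[
\theta=d\textrm{HSIC}(X)=\Vert m-\nu\Vert_{\mathcal H}^2\in[0,4].
\]
The hypothesis $\mathscr H_0$ of joint independence implies $\theta=0$. The converse holds when $K$ is characteristic, for instance for Gaussian kernels on separable Hilbert spaces (Wynne and Duncan (2022)).

In the direct sum $\mathcal G=\mathcal H_1\oplus\cdots\oplus\mathcal H_d$, consider $\mu=(m_1,\dots,m_d)$ and $Z(x)=(K_\ell(x^{(\ell)},\cdot)-m_\ell)_{1\leq\ell\leq d}$. Let $F:\mathcal G\to\mathcal H$ be the map $F(h)=h_1\otimes\cdots\otimes h_d$, so that $\nu=F(\mu)$, and let $DF$ be its derivative. The influence function of $\theta$ is $2\J$, where
\[
\J(x)=\big\langle K(x,\cdot)-m-DF(\mu)Z(x),\;m-\nu\big\rangle_{\mathcal H}.
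\]
We have $\E\J(X)=0$, and the reproducing property gives
\begin{equation}\label{J}
\J(x)=m(x)-\nu(x)-\sum_{\ell=1}^dJ_\ell(x^{(\ell)})+\textrm{constant},
\end{equation}
where
\[
J_\ell(t)=\E\Big(K_\ell(t,X^{(\ell)})\prod_{k\neq\ell}m_k(X^{(k)})\Big)-m_\ell(t)\prod_{k\neq\ell}\Vert m_k\Vert^2 .
\]
Finally, set
\[
\lambda_\ell=1-\Vert m_\ell\Vert^2,\qquad R(x)=\sum_{\ell=1}^d\big(1-m_\ell(x^{(\ell)})\big),\qquad\Lambda=\E R(X)=\sum_{\ell=1}^d\lambda_\ell ,
\]
and define the effective number of variables by
\[
b=1+\frac{\Var\,R(X)}{(1+\Lambda)^2}.
\]
Since $\Var\,m_\ell(X^{(\ell)})\leq\E\Vert K_\ell(X^{(\ell)},\cdot)-m_\ell\Vert^2\leq\lambda_\ell$ and $\Lambda/(1+\Lambda)^2\leq1/4$,
\begin{equation}\label{b}
b\leq1+d/4\ \textrm{ always},\qquad b\leq5/4\ \textrm{ under pairwise independence}.
\end{equation}

\heading{3. MODIFIED ESTIMATOR AND RATE OF ASYMPTOTIC NORMALITY}
A hat on one of the above quantities means that it is computed from the empirical distribution of the sample. The plug-in estimator of $\theta$ is $\widetilde D_n=\Vert\widehat m-\widehat\nu\Vert_{\mathcal H}^2$. Given non-random real weights $w_i=1+v_i$, we consider
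\begin{equation}\label{est}
\D=\widetilde D_n-\frac2n\sum_{i=1}^nv_i\prod_{\ell=1}^d\Big(\frac1n\sum_{j=1}^nK'_\ell(X_i^{(\ell)},X_j^{(\ell)})\Big),
\end{equation}
with either of two choices of the kernels $K'_\ell$:
\begin{itemize}
\item the \emph{original} choice $K'_\ell=K_\ell$, for which \eqref{est} is the estimator of Manfoumbi Djonguet and Nkiet (2022);
\item the \emph{anchored} choice, in which $K_1'$ is any kernel satisfying $(\mathscr A_1^*)$ and $K'_\ell\equiv1$ for $\ell\geq2$.
\end{itemize}
The second choice keeps the variance from vanishing as $d$ grows. Quantities built from the $K'_\ell$ carry a prime. The weights satisfy:

\bigskip
\noindent$(\mathscr A_2):$ $\max_i|v_i|\leq\gamma$ and $\big|\sum_{i=1}^nv_i\big|\leq\tau$, where $0<\gamma\leq\sqrt n$.

\bigskip
\noindent Both $\gamma$ and $\tau$ may depend on $n$. Put $\V(x)=\langle K'(x,\cdot)-m',\nu'\rangle$ and
\[
\zeta_i=2\J(X_i)-2v_i\V(X_i),\qquad\sigma_n^2=\frac1n\sum_{i=1}^n\E\zeta_i^2,\qquad B=b+\gamma\sqrt b+\tau .
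\]
When $\sigma_n>0$, let $\xi_i=\zeta_i/(\sigma_n\sqrt n)$ and
\[
L_n=\sum_{i=1}^n\E\min(\xi_i^2,|\xi_i|^3),\qquad
\Delta_n=\sup_{x\in\mathbb R}\Big|\PP\big(\sqrt n(\D-\theta)\leq x\sigma_n\big)-\Phi(x)\Big|,
\]
where $\Phi$ is the standard normal distribution function. Note that $L_n\to0$ is Lindeberg's condition for the real variables $\zeta_i$.

\begin{thm}\label{main}
Assume $(\mathscr A_1)$, $(\mathscr A_2)$ and $\sigma_n>0$. Then, for all $n$ and $d$,
\[
\Delta_n\leq C\beta_n,\qquad\textrm{where}\quad\beta_n=L_n+\frac{B}{\sigma_n\sqrt n}.
\]
\end{thm}

\noindent To recover the earlier theorem, fix $d$, the kernels and the distribution, make the original choice, and take bounded weights with $\tau$ fixed and $n^{-1}\sum w_i^2\to w^2$. With $\mathcal U=\J+\V$,
\[
\sigma_n^2\longrightarrow4\Var\,\mathcal U(X)+4w^2\Var\,\V(X)-8\,\mathrm{Cov}(\mathcal U(X),\V(X)),
\]
which is the variance found by Manfoumbi Djonguet and Nkiet (2022). If it is positive, then $\beta_n\to0$ by dominated convergence. If it is zero, then $\sqrt n(\D-\theta)\to0$ in probability by \eqref{expansion} below. Their conclusion therefore holds without boundedness of the kernels.

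For explicit rates we use the weights of Ahmad (1993):

\bigskip
\noindent$(\mathscr A_3):$ $n$ is even and $w_i=1+(-1)^i\gamma$, where $0<\gamma\leq\sqrt n$.

\bigskip
\noindent Then $\tau=0$ and $\sigma_n^2=4\Var\,\J(X)+4\gamma^2\Var\,\V(X)$. We shall also use a condition that involves only the marginal distributions:

\bigskip
\noindent$(\mathscr A_4):$ there is $\kappa\geq1$ such that $\E\big|1-m_\ell(X^{(\ell)})\big|^3\leq\kappa^3\lambda_\ell^3$ for $\ell=1,\dots,d$.

\begin{cor}\label{cor}
Assume $(\mathscr A_1^*)$, $(\mathscr A_3)$ and $\sigma_n>0$.
\begin{enumerate}
\item[(i)] Under $\mathscr H_0$, if $\gamma\leq1$, then $\beta_n\leq C/(\sigma_n\sqrt n)$.
\item[(ii)] Under $(\mathscr A_4)$, if $\gamma\leq1$, then whatever the dependence between the variables,
\[
\beta_n\leq\frac C{\sqrt n}\Big(\frac{\kappa^3\theta^{3/2}}{\sigma_n^3}+\frac{\kappa^2}{\sigma_n}\Big).
\]
\item[(iii)] For every distribution, $\beta_n\leq C(d+\gamma\sqrt d)/(\sigma_n\sqrt n)$.
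\end{enumerate}
\end{cor}

\noindent For the anchored estimator, $\sigma_n^2\geq4\gamma^2\Var\,m_1'(X^{(1)})$, and this lower bound does not involve $d$. If it is fixed and positive, (i) and (ii) give the rate $n^{-1/2}$ with no restriction on $d$.

To use Theorem \ref{main} in practice, we estimate the variance by
\[
\widehat\sigma_n^2=\frac4n\sum_{i=1}^n\big(\widehat\J(X_i)-v_i\widehat\V(X_i)\big)^2 .
\]
By \eqref{J}, both $\D$ and $\widehat\sigma_n$ are obtained from the Gram matrices in $O(dn^2)$ operations. The next result holds under both hypotheses.

\begin{prop}\label{stud}
Under the assumptions of Theorem \ref{main}, for every $x\in\mathbb R$,
\[
\Big|\PP\big(\sqrt n(\D-\theta)\leq x\widehat\sigma_n\big)-\Phi(x)\Big|\leq C(1+|x|^3)\beta_n ,
\]
and the same holds with $\theta-\D$ in place of $\D-\theta$. Moreover, if $n\theta/(b+\tau+\gamma\sqrt n)\to+\infty$, then $\PP(\sqrt n\,\D>x\widehat\sigma_n)\to1$ for every fixed $x$.
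\end{prop}

\noindent Fix $\alpha\in\,]0,1[$. The interval $\D\pm n^{-1/2}\widehat\sigma_n\Phi^{-1}(1-\alpha/2)$ covers $d\textrm{HSIC}(X)$ with probability $1-\alpha+O(\beta_n)$. The test that rejects $\mathscr H_0$ when $\D>n^{-1/2}\widehat\sigma_n\Phi^{-1}(1-\alpha)$ has size $\alpha+O(\beta_n)$. In particular, under $(\mathscr A_1^*)$ and $(\mathscr A_3)$, take the anchored estimator with $\Var\,m'_1(X^{(1)})$ bounded below and $\gamma=a_n/\sqrt n\leq 1$, where $a_n\to+\infty$ arbitrarily slowly. For any sequence $d=d_n$, the size tends to $\alpha$, and the power tends to one against alternatives with $b$ bounded and $n\theta/a_n\to+\infty$. We make no claim about alternatives with smaller $\theta$.

\bigskip
\noindent\textbf{Remark 1.} For functional data in $L^2([0,1])$, take $K_\ell(x,y)=\exp(-\eta_\ell^2\Vert x-y\Vert^2)$. Let $Y=\eta_\ell^2\Vert X_1^{(\ell)}-X_2^{(\ell)}\Vert^2$, and suppose that $(\E Y^3)^{1/3}\leq\kappa_0\E Y<+\infty$ for each $\ell$. This condition does not depend on $\eta_\ell$. By Jensen's inequality, the $L^3$ norm of $1-m_\ell(X^{(\ell)})$ is at most that of $1-e^{-Y}$, hence at most $\kappa_0\min(1,\E Y)$. By the Paley-Zygmund inequality,
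\[
\lambda_\ell=\E(1-e^{-Y})\geq\frac{1-e^{-\E Y/2}}{4\kappa_0^2}\geq\frac{\min(1,\E Y)}{12\kappa_0^2}.
\]
Thus $(\mathscr A_4)$ holds with $\kappa=12\kappa_0^3$ for all bandwidths. If each $X^{(\ell)}$ is a Gaussian process, the Karhunen-Lo\`eve expansion and Minkowski's inequality give $\kappa_0^3=15$. The curves need not be jointly Gaussian.

\heading{4. OPTIMALITY AND EXAMPLES}
We first show that the bound under $\mathscr H_0$ is attained at each null distribution. Let $p$ be the probability of at least two successes in $d$ independent trials with success probabilities $\lambda_1,\dots,\lambda_d$. For example, $p\geq\lambda_1\lambda_2$.

\begin{thm}\label{null}
Assume $\mathscr H_0$, $(\mathscr A_3)$ with $\gamma\leq1$, $\sigma_n>0$, and $K_\ell(t,t)=1$ for all $\ell$ and $t$. Then
\[
c\,p^5\min\Big(1,\frac1{\sigma_n\sqrt n}\Big)\leq\Delta_n\leq C\min\Big(1,\frac1{\sigma_n\sqrt n}\Big).
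\]
Hence, if $p$ stays bounded away from zero, $\sqrt n\,\D/\sigma_n\stackrel{\mathscr D}{\longrightarrow}\mathcal N(0,1)$ if and only if $n\sigma_n^2\to+\infty$.
\end{thm}

We next drop every condition on the marginals. Let all the $K_\ell$ and $K'_\ell$ equal one kernel with unit diagonal, and suppose that there are two points, labelled $0$ and $1$, with $K_1(0,1)=1-\omega$ and $0<\omega\leq1$. Any Gaussian kernel qualifies. Let $\mathscr P_d(a)$ be the set of distributions of $X$ with $\Var\,\V(X)\geq a^2$. Let $P_0$ be the distribution under which $X^{(1)}=X^{(2)}$ is Bernoulli with parameter $1/4$ and the other variables equal $0$. Neither $\Var\,\J(X)$ nor $\Var\,\V(X)$ depends on $d$ under $P_0$.

\begin{thm}\label{worst}
There is $a_0>0$, depending only on $\omega$, such that for $0<a\leq a_0$ we have $P_0\in\mathscr P_d(a)$ and the following statements hold.
\begin{enumerate}
\item[(i)] Under $(\mathscr A_3)$ with $\gamma\leq1$ fixed, there are $c_*,C_*>0$, depending only on $(\omega,a,\gamma)$, such that
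\[
c_*\min\Big(1,\frac d{\sqrt n}\Big)\leq\sup_{P\in\mathscr P_d(a)}\Delta_n\leq C_*\min\Big(1,\frac d{\sqrt n}\Big).
\]
\item[(ii)] Let $d=d_n$ and $n^{-1/2}\leq\varepsilon_n\to0$. There exist estimators $\theta_n^*$, possibly randomized, and numbers $s_n(P)>0$ with $s_n(P_0)=O(\varepsilon_n)$ and
\[
\sup_{P\in\mathscr P_d(a)}\ \sup_{x\in\mathbb R}\Big|\PP_P\big(\theta^*_n-\theta(P)\leq x\,s_n(P)\big)-\Phi(x)\Big|\longrightarrow0
\]
if and only if $d_n=o(n\varepsilon_n)$. In that case \eqref{est} with $\gamma=\varepsilon_n\sqrt n$ is such an estimator.
\end{enumerate}
\end{thm}

\noindent Taking $\varepsilon_n=n^{-1/2}$ shows that the threshold $d=o(\sqrt n)$ belongs to the problem and not to the estimator.

We illustrate these results analytically; no simulations are reported. Let $A_0,A_1,\dots$ be independent copies of a non-zero centered Gaussian process in $L^2([0,1])$, and put $u=\E\Vert A_0\Vert^2$. Assume $(\mathscr A_3)$ with $\gamma\leq1$ fixed, and let $d\to+\infty$.

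\bigskip
\noindent\textbf{Example 1.} Let $X^{(\ell)}=A_\ell$, so that $\mathscr H_0$ holds. For the original estimator,
\[
\sigma_n^2=4\gamma^2\big(\varrho^d-(1-\lambda_1)^{2d}\big),\qquad\varrho=\E\,m_1(A_1)^2 .
\]
With the kernels $\exp(-\Vert x-y\Vert^2)$, we get $\sigma_n^2\sim4\gamma^2\varrho^d$. By Theorem \ref{null}, normality holds if and only if $\log n/\log(1/\varrho)-d\to+\infty$. With the kernels $\exp(-\Vert x-y\Vert^2/d)$, the variable $d(1-m_1(A_1))$ tends to $\Vert A_1\Vert^2+u$ in $L^2$. Then $p$ has a positive limit and $\sigma_n^2$ is of order $1/d$, so normality holds if and only if $d=o(n)$. In both cases the anchored estimator with $K_1'(x,y)=\exp(-\Vert x-y\Vert^2)$ has $\Delta_n$ of exact order $n^{-1/2}$, however fast $d$ grows.

\bigskip
\noindent\textbf{Example 2.} Let $X^{(\ell)}=A_0+A_\ell$, with the kernels $\exp(-\Vert x-y\Vert^2/d)$. By the law of large numbers, $\nu(X)\to\exp(-\Vert A_0\Vert^2-3u)$ in probability and $\Vert\nu\Vert^2\to e^{-4u}$. Hence
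\[
\sqrt\theta\geq\langle m-\nu,\nu\rangle\longrightarrow e^{-3u}\big(\E e^{-\Vert A_0\Vert^2}-e^{-u}\big)>0,
\]
and $\Var\,\V(X)$ has a positive limit. So $d$HSIC does not vanish in the limit, and Corollary \ref{cor}(ii) with Remark 1 gives $\Delta_n=O(n^{-1/2})$ for the original estimator, however fast $d$ grows.

\vskip 4mm
\noindent 5. PROOFS

\heading{5.1. PRELIMINARY RESULTS}
We equip $\mathcal G$ with the Hilbert norm defined by
\[
|h|^2=\frac{\Vert h\Vert_{\mathcal G}^2}{1+\Lambda}+\frac{|\langle\mu,h\rangle_{\mathcal G}|^2}{(1+\Lambda)^2}.
\]
Since $\E\Vert Z(X)\Vert_{\mathcal G}^2\leq\Lambda$ and $\langle\mu,Z(x)\rangle_{\mathcal G}=\Lambda-R(x)$, we have
\begin{equation}\label{Z2}
\E|Z(X)|^2\leq b.
\end{equation}
Under $(\mathscr A_1^*)$, each term of $R(x)$ lies in $[0,2]$ and $\Vert Z(x)\Vert_{\mathcal G}^2\leq2R(x)$, so that
\begin{equation}\label{ZR}
|Z(x)|\leq C\Big(1+\frac{R(x)}{1+\Lambda}\Big).
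\end{equation}
The first lemma is the reason why $d$ does not enter the bounds.

\begin{lem}\label{smooth}
Let $h,k\in\mathcal G$. If $|h|\leq1/8$, then
\[
\Vert F(\mu+h)\Vert\leq\sqrt e,\qquad\Vert DF(\mu+h)k\Vert\leq C|k|,
\]
\[
\Vert DF(\mu+h)k-DF(\mu)k\Vert\leq C|h|\,|k|.
\]
If $|h|\leq1/8$ or $\Vert F(\mu+h)\Vert\leq1$, then
\[
\Vert F(\mu+h)-\nu\Vert\leq C|h|,\qquad\Vert F(\mu+h)-\nu-DF(\mu)h\Vert\leq C|h|^2 .
\]
\end{lem}

\noindent\textit{Proof}. Extend $F$ and the norms to the complexified spaces. Since $t\leq e^{t-1}$, every complex $h$ satisfies
\begin{align*}
\Vert F(\mu+h)\Vert^2=\prod_{\ell=1}^d\Vert m_\ell+h_\ell\Vert^2
&\leq\exp\big(-\Lambda+2\,\mathrm{Re}\langle\mu,h\rangle_{\mathcal G}+\Vert h\Vert_{\mathcal G}^2\big)\\
&\leq\exp\big(-\Lambda+(1+\Lambda)(2|h|+|h|^2)\big).
\end{align*}
This is at most $e$ when $|h|\leq3/8$. Now let $|h|\leq1/8$ and $|k|=|\tilde k|=1$. Cauchy's estimate for the polynomial $(z,\tilde z)\mapsto F(\mu+h+zk+\tilde z\tilde k)$ on $|z|=|\tilde z|=1/8$ gives
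\[
\Vert DF(\mu+h)k\Vert\leq8\sqrt e,\qquad\Vert D^2F(\mu+h)(k,\tilde k)\Vert\leq64\sqrt e .
\]
All the assertions for $|h|\leq1/8$ follow from Taylor's formula. If $|h|>1/8$ and $\Vert F(\mu+h)\Vert\leq1$, the last two left-hand sides are at most $2\leq16|h|$ and $2+8\sqrt e\,|h|\leq C|h|^2$, respectively. \hfill$\Box$

\bigskip
We shall use the following consequence of Theorem 2.1 in Chen and Shao (2007). Let $W=\sum_iY_i$, where $Y_i$ is a centered function of $X_i$ and $\sum_i\E Y_i^2=1$. Let $\Gamma$ be a function of the sample, and let $\Gamma_i$ be a function of $(X_j)_{j\neq i}$. Then
\begin{equation}\label{CS}
\sup_x|\PP(W+\Gamma\leq x)-\Phi(x)|\leq6.1\sum_i\E|Y_i|^3+\E|W\Gamma|+\sum_i\E|Y_i(\Gamma-\Gamma_i)|.
\end{equation}
The next lemma needs only second moments. In part (b) we linearize the denominator, as is usual for self-normalized statistics (see Shao and Zhou (2016)).

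\begin{lem}\label{BE}
Let $\xi_i$ and $U_i$ be centered square integrable functions of $X_i$, with values in $\mathbb R$ and in a separable Hilbert space respectively, and suppose that $\sum_i\E\xi_i^2=1$. Put
\[
L=\sum_i\E\min(\xi_i^2,|\xi_i|^3),\qquad Q=\Big\Vert\sum_iU_i\Big\Vert^2+\sum_i\Vert U_i\Vert^2 .
\]
Let $\beta\geq L+\sum_i\E\Vert U_i\Vert^2$, let $\mathcal E$ be an event with $\PP(\mathcal E^c)\leq\beta$, and let $T$ and $S$ be real random variables.
\begin{enumerate}
\item[(a)] If $|T-\sum_i\xi_i|\leq Q+\beta$ on $\mathcal E$, then $|\PP(T\leq x)-\Phi(x)|\leq C\beta$ for all $x$.
\item[(b)] If in addition $|S-(\sum_i\xi_i^2)^{1/2}|\leq Q+\beta$ on $\mathcal E$, then $|\PP(T\leq xS)-\Phi(x)|\leq C(1+|x|^3)\beta$ for all $x$.
\end{enumerate}
\end{lem}

\noindent\textit{Proof}. \emph{Step 1.} Let $Y_i$ and $W$ be as in \eqref{CS}, with $|Y_i|\leq M$ for some $M\geq1$, and put $u=\sum_i\E\Vert U_i\Vert^2$. We claim that, for every real $t$,
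\begin{equation}\label{step1}
\sup_x|\PP(W+tQ\leq x)-\Phi(x)|\leq6.1\sum_i\E|Y_i|^3+8M|t|u .
\end{equation}
In the expansion of $\E W^2Q$, a term vanishes if some index occurs only once. Therefore
\[
\E W^2Q=2\sum_{i,j}\E\big(Y_i^2\Vert U_j\Vert^2\big)+2\sum_{i\neq j}\big\langle\E Y_iU_i,\E Y_jU_j\big\rangle\leq2(1+M^2)u+2u .
\]
As $\E Q=2u$, the Cauchy-Schwarz inequality gives $\E|W|Q\leq4Mu$. Let $Q_i$ be $Q$ computed without $U_i$. Then $|Q-Q_i|\leq2\Vert U_i\Vert\,\Vert\sum_{j\neq i}U_j\Vert+2\Vert U_i\Vert^2$, and independence yields
\[
\sum_i\E|Y_i(Q-Q_i)|\leq2\sqrt u\sum_i\E\big(|Y_i|\,\Vert U_i\Vert\big)+2Mu\leq4Mu .
\]
Now \eqref{step1} follows from \eqref{CS}.

\emph{Step 2.} Put $y=0$ in case (a) and $y=x$ in case (b). The event of interest is then $\{T-y(S-1)\leq x\}$. We may assume that $(1+|y|^3)\beta$ is smaller than a suitable absolute constant, since the bound is trivial otherwise. Let
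\[
\bar\xi_i=\xi_i\mathbf 1_{\{|\xi_i|\leq1\}},\qquad\alpha_i=\bar\xi_i-\E\bar\xi_i,\qquad\eta_i=\bar\xi_i^2-\E\bar\xi_i^2 .
\]
Each of $\sum\PP(|\xi_i|>1)$, $\sum|\E\bar\xi_i|$, $1-\sum\E\bar\xi_i^2$ and $\sum\E|\bar\xi_i|^j$ for $j\geq3$ lies in $[0,L]$. Append $\eta_i$ to $U_i$ as an extra real coordinate, and let $Q^+$ be the corresponding value of $Q$. Then $Q^+\geq Q+(\sum\eta_i)^2$, and the new value of $u$ is at most $\beta$. Apply the inequality $|\sqrt t-1-(t-1)/2|\leq(t-1)^2/2$ to $t=\sum\xi_i^2$. On the event $\mathcal E\cap\{\max_i|\xi_i|\leq1\}$, which has probability at least $1-2\beta$, we obtain
\begin{equation}\label{sandwich}
\Big|T-y(S-1)-\sum_i(\alpha_i-y\eta_i/2)\Big|\leq(1+|y|)(Q^++3\beta).
\end{equation}
Let $\rho^2=\sum\E(\alpha_i-y\eta_i/2)^2$. H\"older's inequality gives $\E|\alpha_i\eta_i|\leq4\E|\bar\xi_i|^3$. Hence $|\rho^2-1|\leq C(1+y^2)L$, and in particular $1/2\leq\rho\leq2$. The variables $Y_i=(\alpha_i-y\eta_i/2)/\rho$ satisfy $|Y_i|\leq4+|y|$ and $\sum\E|Y_i|^3\leq C(1+|y|^3)L$. By \eqref{sandwich}, the probability of interest lies, up to $2\beta$, between the two values of
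\[
\PP\Big(\sum_iY_i\pm\frac{1+|y|}\rho\,Q^+\leq\frac{x\mp3(1+|y|)\beta}\rho\Big).
\]
We conclude by \eqref{step1} and the bound $|\Phi((x+t)/\rho)-\Phi(x)|\leq C(|t|+|\rho-1|)$. \hfill$\Box$

\heading{5.2. PROOF OF THEOREM \ref{main}}
Write $Z_i=Z(X_i)$, $h=n^{-1}\sum Z_i$, $g=\widehat m-m$, $\delta=m-\nu$ and $\widehat\delta=\widehat m-\widehat\nu$. Then $\widehat\nu=F(\mu+h)$. Define $Z_i'$, $h'$, $g'$ and the norm $|\cdot|'$ in the same way from the $K'_\ell$. We have $b'=b$ for the original choice and $b'\leq5/4$ for the anchored one, so $b'\leq2b$.

Let $r=\gamma/\sqrt b$ and $\varphi_i=K'(X_i,\cdot)-m'$, and consider the independent centered vectors
\[
V_i=\big(K(X_i,\cdot)-m,\ Z_i,\ r^{-1/2}v_i\varphi_i,\ r^{1/2}\varphi_i,\ r^{1/2}Z'_i\big),
\]
whose second and last components are measured in $|\cdot|$ and $|\cdot|'$. Their average is
\[
\overline V=\big(g,\ h,\ r^{-1/2}f,\ r^{1/2}g',\ r^{1/2}h'\big),\qquad f=\frac1n\sum_{i=1}^nv_i\varphi_i .
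\]
By \eqref{Z2},
\begin{equation}\label{V}
\E\Vert V_i\Vert^2\leq1+b+\gamma^2/r+r+2rb\leq4B,\qquad\E\Vert\overline V\Vert^2\leq4B/n .
\end{equation}
Let $\mathcal E=\{|h|\leq1/8,\ |h'|'\leq1/8,\ \Vert g\Vert\leq1\}$. Chebyshev's inequality gives $\PP(\mathcal E^c)\leq Cb/n$. On $\mathcal E$, Lemma \ref{smooth} yields
\begin{equation}\label{delta}
\Vert\widehat\delta-\delta\Vert\leq\Vert g\Vert+C|h|,\qquad\Vert\widehat\delta-\delta-g+DF(\mu)h\Vert\leq C|h|^2 .
\end{equation}
Since $\widetilde D_n-\theta=2\langle\widehat\delta-\delta,\delta\rangle+\Vert\widehat\delta-\delta\Vert^2$ and $\Vert\delta\Vert\leq2$, it follows that
\[
\Big|\widetilde D_n-\theta-\frac2n\sum_{i=1}^n\J(X_i)\Big|\leq C\Vert\overline V\Vert^2 .
\]
The product in \eqref{est} equals $\widehat\nu'(X_i)=\langle\varphi_i+m',\widehat\nu'\rangle$. Hence
\[
\frac1n\sum_{i=1}^nv_i\widehat\nu'(X_i)-\frac1n\sum_{i=1}^nv_i\V(X_i)=\langle f,\widehat\nu'-\nu'\rangle+\langle m',\widehat\nu'\rangle\,\frac1n\sum_{i=1}^nv_i .
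\]
By Lemma \ref{smooth}, the right-hand side is bounded in absolute value by $C\Vert f\Vert\,|h'|'+C\tau/n$, and $\Vert f\Vert\,|h'|'\leq\Vert\overline V\Vert^2$. Thus, on $\mathcal E$,
\begin{equation}\label{expansion}
\Big|\D-\theta-\frac1n\sum_{i=1}^n\zeta_i\Big|\leq C\Big(\Vert\overline V\Vert^2+\frac Bn\Big).
\end{equation}

By Lemma \ref{smooth} and \eqref{Z2}, $\E\J(X)^2\leq Cb\theta$. Also $\E\V(X)^2\leq1$. Therefore
\begin{equation}\label{sigma}
\sigma_n\leq C(\sqrt{b\theta}+\gamma)\leq C(\sqrt b+\sqrt n).
\end{equation}
It follows that $\beta_n\geq b/(\sigma_n\sqrt n)\geq c\min(1,b/n)$, and so $\PP(\mathcal E^c)\leq C\beta_n$. Now take
\begin{equation}\label{choice}
T=\frac{\sqrt n(\D-\theta)}{\sigma_n},\qquad U_i=\Big(\frac{C_1\sqrt n}{\sigma_n}\Big)^{1/2}\frac{V_i}n,\qquad\beta=C_2\beta_n ,
\end{equation}
where $C_1$ and then $C_2$ are large absolute constants. By \eqref{V} and \eqref{expansion}, the assumptions of Lemma \ref{BE}(a) hold. This proves the theorem. \hfill$\Box$

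\bigskip
We record one more fact. Under $(\mathscr A_1^*)$ we always have $\Vert\widehat\nu\Vert\leq1$ and $\Vert\widehat\nu'\Vert\leq1$. By the last part of Lemma \ref{smooth}, \eqref{delta} and \eqref{expansion} then hold on the whole sample space, and \eqref{V} gives
\begin{equation}\label{L1}
\E\Big|T-\sum_{i=1}^n\xi_i\Big|\leq\frac{CB}{\sigma_n\sqrt n}.
\end{equation}

\heading{5.3. PROOF OF COROLLARY \ref{cor}}
Under $(\mathscr A_1^*)$ we have $|\V|\leq2$ and $|\J|\leq2(2+2d)$. If $|\zeta_i|\leq M$ for all $i$, then $L_n\leq M/(\sigma_n\sqrt n)$. Together with \eqref{b}, this gives (iii). It also gives (i), because $\J=0$ and $b\leq5/4$ under $\mathscr H_0$.

Under $(\mathscr A_4)$, Minkowski's inequality gives $\E R(X)^3\leq\kappa^3\Lambda^3$ for any joint distribution. Hence $b\leq1+\kappa^2$ and $B\leq C\kappa^2$. By Lemma \ref{smooth} and \eqref{ZR}, $\E|\J(X)|^3\leq C\kappa^3\theta^{3/2}$. Moreover $\gamma^3\E|\V(X)|^3\leq2\gamma^2\Var\,\V(X)\leq\sigma_n^2$. Thus $L_n\leq C(\kappa^3\theta^{3/2}+\sigma_n^2)/(\sigma_n^3\sqrt n)$, which proves (ii). \hfill$\Box$

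\heading{5.4. PROOF OF PROPOSITION \ref{stud}}
We keep the notation of Section 5.2. We have $\J(X_i)=\langle\psi_i,\delta\rangle$ and $\widehat\J(X_i)=\langle\widehat\psi_i,\widehat\delta\rangle$, where
\[
\psi_i=K(X_i,\cdot)-m-DF(\mu)Z_i,\qquad\widehat\psi_i=K(X_i,\cdot)-\widehat m-DF(\mu+h)(Z_i-h).
\]
On $\mathcal E$, Lemma \ref{smooth} and \eqref{delta} give
\[
\Vert\psi_i\Vert\leq C\Vert V_i\Vert,\quad\Vert\widehat\psi_i-\psi_i\Vert\leq C(1+\Vert V_i\Vert)\Vert\overline V\Vert,\quad\Vert\widehat\delta\Vert\leq C,\quad\Vert\widehat\delta-\delta\Vert\leq C\Vert\overline V\Vert .
\]
Also $\widehat\V(X_i)-\V(X_i)=\langle\varphi_i,\widehat\nu'-\nu'\rangle-\langle g',\widehat\nu'\rangle$, so that
\[
|v_i|\,\big|\widehat\V(X_i)-\V(X_i)\big|\leq C\big(\Vert V_i\Vert+\gamma r^{-1/2}\big)\Vert\overline V\Vert .
\]
As $\gamma^2/r\leq B$ and $B\geq1$, the quantity $2\widehat\J(X_i)-2v_i\widehat\V(X_i)$ differs from $\zeta_i$ by at most $C(\sqrt B+\Vert V_i\Vert)\Vert\overline V\Vert$. Put $\widetilde\sigma_n^2=n^{-1}\sum\zeta_i^2$. The triangle inequality in $\mathbb R^n$ gives, on $\mathcal E$,
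\begin{align}
\frac{|\widehat\sigma_n-\widetilde\sigma_n|}{\sqrt n}&\leq C\Big(\frac Bn+\frac1{n^2}\sum_{i=1}^n\Vert V_i\Vert^2\Big)^{1/2}\Vert\overline V\Vert\nonumber\\
&\leq C\Big(\frac Bn+\frac1{n^2}\sum_{i=1}^n\Vert V_i\Vert^2+\Vert\overline V\Vert^2\Big).\label{sighat}
\end{align}
Since $\widetilde\sigma_n/\sigma_n=(\sum\xi_i^2)^{1/2}$, Lemma \ref{BE}(b) applies with \eqref{choice} and $S=\widehat\sigma_n/\sigma_n$. It applies equally to $-T$ and $-\xi_i$. This proves the two bounds.

Suppose now that $n\theta/(b+\tau+\gamma\sqrt n)\to+\infty$. As $\theta\leq4$, we have $b=o(n)$. Hence $\PP(\mathcal E)\to1$ and $B/n=o(\theta)$, and \eqref{sigma} gives $\sigma_n/\sqrt n=o(\theta)$. By \eqref{V} and \eqref{expansion}, $\D/\theta\to1$ in probability. By \eqref{V}, \eqref{sighat} and $\E\widetilde\sigma_n^2=\sigma_n^2$, we have $\widehat\sigma_n/\sqrt n=o_P(\theta)$. The last assertion follows. \hfill$\Box$

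\heading{5.5. PROOF OF THEOREM \ref{null}}
The upper bound follows from Theorem \ref{main} and Corollary \ref{cor}(i). For the lower bound we may assume $p>0$. Let $N$ be the number of successes in the trials that define $p$. Under $\mathscr H_0$,
\[
\E\Vert\widehat m\Vert^2=\PP(N=0)+\frac{\PP(N\geq1)}n,
\]
\[
\E\langle\widehat m,\widehat\nu\rangle=\E\Vert\widehat\nu\Vert^2=\prod_{\ell=1}^d\Big(1-\lambda_\ell+\frac{\lambda_\ell}n\Big)=\E\,n^{-N}.
\]
Hence $\E(n\widetilde D_n)=\E\big((1-n^{1-N})\mathbf 1_{\{N\geq2\}}\big)\in[p/2,1]$.

Next, $R(X)$ is a sum of independent variables in $[0,2]$. From $e^t\leq1+2t$ on $[0,1]$ we get $\E\exp(R(X)/(2+2\Lambda))\leq e$, and \eqref{ZR} gives $\E|Z(X)|^4\leq C$. Expanding fourth powers yields $\E|h|^4+\E\Vert g\Vert^4\leq C/n^2$. As $\delta=0$, \eqref{delta} implies $\E(n\widetilde D_n)^2\leq C$. By the Paley-Zygmund inequality, there is an absolute $c_1\in\,]0,1]$ such that
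\[
\PP(n\widetilde D_n\geq p/4)\geq c_1p^2 .
\]

Put $\varepsilon=1/(\sigma_n\sqrt n)$, $G=\varepsilon n\widetilde D_n\geq0$ and $A=T-G$. By \eqref{L1}, $\E|A|\leq C_3(1+\varepsilon)$ for an absolute $C_3\geq1$. With $M=2C_3(1+\varepsilon)/(c_1p^2)$, Markov's inequality gives
\[
\PP\big(G\geq p\varepsilon/4,\ |A|\leq M\big)\geq c_1p^2/2 .
\]
Exchanging $X_{2j-1}$ and $X_{2j}$ for every $j$ leaves $G$ unchanged and changes the sign of $A$. So $(A,G)$ and $(-A,G)$ have the same distribution. Let $\phi(t)=\max(-2M,\min(t,2M))$, which is odd and nondecreasing. Since $p\varepsilon/4\leq M$,
\[
\E\phi(T)=\frac12\,\E\big(\phi(A+G)-\phi(A-G)\big)\geq\frac{p\varepsilon}4\cdot\frac{c_1p^2}2 .
\]
On the other hand $\int\phi\,d\Phi=0$, so integration by parts gives $\E\phi(T)\leq4M\Delta_n$. Therefore $\Delta_n\geq c\,p^5\varepsilon/(1+\varepsilon)$. \hfill$\Box$

\heading{5.6. PROOF OF THEOREM \ref{worst}}
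In this section constants may depend on $\omega$ and $a$, and in part (i) on $\gamma$. We contaminate $P_0$ by a rare event, in the manner of Bahadur and Savage (1956).

Let $1\leq q\leq d-2$ and $0\leq t\leq1/(2q)$. Under $P_{q,t}$, the variable $X^{(1)}=X^{(2)}$ is Bernoulli with parameter $1/4$, the variables $X^{(3)},\dots,X^{(q+2)}$ all equal an independent Bernoulli variable $I$ with parameter $t$, and the others equal $0$. Thus $P_{q,0}=P_0$. We have $m_1(0)=1-\omega/4$ and $m_1(1)=1-3\omega/4$, and for $3\leq\ell\leq q+2$,
\[
m_\ell(0)=1-\omega t,\qquad m_\ell(1)=1-\omega(1-t),\qquad\Vert m_\ell\Vert^2=1-2\omega t(1-t).
\]
Conditioning on $I=0$ shows that $\Var\,\V(X)\geq\Var\big(m_1(X^{(1)})^2\big)/8>0$. Let $P_*$ be the distribution obtained from $P_0$ by making $X^{(1)}$ and $X^{(2)}$ independent. We choose $a_0$ so that $P_0$, $P_*$ and all the $P_{q,t}$ belong to $\mathscr P_d(a_0)$. Put
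\[
M_2=\E\,m_1(X^{(1)})^2,\qquad M_1=\big(\E\,m_1(X^{(1)})\big)^2=\Vert m_1\Vert^4,\qquad c_0=\omega(M_2-M_1)>0 .
\]

\emph{Proof of (i).} The upper bound follows from Theorem \ref{main} and Corollary \ref{cor}(iii), since $\sigma_n\geq2\gamma a$.

For the lower bound, consider $P_{q,t}$ with $q\geq2$ and $t=q^{-2}$. For $3\leq\ell\leq q+2$,
\[
J_\ell(I)=(M_2-M_1)(1-\omega I)+O(qt).
\]
For $\ell>q+2$ the variable $J_\ell(X^{(\ell)})$ is constant, and the remaining non-constant terms of \eqref{J} are bounded. Hence $\J(X)=c_0q(I-t)+O(1)$, with a uniformly bounded remainder. Consequently $c\leq\sigma_n\leq C$, $|\xi_i|\leq Cq/\sqrt n$, and
\[
\chi:=\sum_{i=1}^n\E\xi_i^3=\frac{8c_0^3q+O(1)}{\sigma_n^3\sqrt n},\qquad\sum_{i=1}^n\E\xi_i^4\leq\frac{Cq^2}n .
\]
Also $\Var\,R(X)\leq C(1+q^2t)\leq C$. With $W=\sum\xi_i$, \eqref{L1} therefore gives $\E|T-W|\leq C/\sqrt n$.

If $q/\sqrt n$ is small, we may expand the logarithm of the characteristic function of each $\xi_i$. This gives, uniformly in $0\leq u\leq1$,
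\[
\E\sin(uW)=-e^{-u^2/2}\,u^3\chi/6+O(q^2/n).
\]
Fix a smooth probability density $\pi$ with compact support in $]0,1[$, and let $\phi(x)=\int\sin(ux)\pi(u)\,du$. This function is odd, and $\phi'$ is integrable and bounded by one. Thus
\[
\Delta_n\int|\phi'|\geq|\E\phi(T)|\geq|\E\phi(W)|-\E|T-W|\geq\frac{cq}{\sqrt n}-\frac C{\sqrt n}-\frac{Cq^2}n .
\]
So there are $q_0\geq2$ and $c_2>0$ such that $\Delta_n\geq cq/\sqrt n$ whenever $q_0\leq q\leq c_2\sqrt n$. Take $q=\min(d-2,\lfloor c_2\sqrt n\rfloor)$. If $q\geq q_0$, the lower bound follows. Otherwise $\min(1,d/\sqrt n)\leq C/\sqrt n$, and Theorem \ref{null} applied to $P_*$ gives $\Delta_n\geq c/\sqrt n$.

\bigskip
\emph{Proof of (ii).} Suppose first that $d=o(n\varepsilon_n)$. Use $(\mathscr A_3)$ with $\gamma=\varepsilon_n\sqrt n$, discarding one observation if $n$ is odd, and let $s_n(P)=\sigma_n/\sqrt n$. Then $s_n(P_0)\leq C(1+\gamma)/\sqrt n=O(\varepsilon_n)$. Since $\sigma_n\geq2\gamma a$, Corollary \ref{cor}(iii) gives, uniformly on $\mathscr P_d(a)$,
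\[
\Delta_n\leq C\Big(\frac d{n\varepsilon_n}+\sqrt{\frac dn}\Big)\longrightarrow0 .
\]

Conversely, suppose that $\theta_n^*$ and $s_n(P)$ exist, and that $d\geq c_3n\varepsilon_n$ along a subsequence for some $c_3>0$. We work along this subsequence and put $q=\lfloor c_3n\varepsilon_n\rfloor-2$. Then $q\to+\infty$, $q=o(n)$ and $s_n(P_0)=O(q/n)$. Under $P_{q,t}$, the quantity $\Vert m\Vert^2$ differs by $O(t)$ from its value at $t=0$, and
\[
\langle m,\nu\rangle=M_2(1-\omega t)^q+O(t),\qquad\Vert\nu\Vert^2=M_1\big(1-2\omega t(1-t)\big)^q .
\]
Hence $\theta(P_{q,t})-\theta(P_0)=2c_0qt+O(t+q^2t^2)$. Define, for fixed $z\geq0$,
\[
Y_n=\frac{n\big(\theta_n^*-\theta(P_0)\big)}{2c_0q},\qquad\rho_n(z)=\frac{n\,s_n(P_{q,z/n})}{2c_0q}.
\]
Under $P_{q,z/n}$ we have $Y_n=z+o(1)+\rho_n(z)N_n$, where $N_n\stackrel{\mathscr D}{\longrightarrow}\mathcal N(0,1)$.

Let $Q_{n,k}$ be the conditional distribution of $Y_n$ given that exactly $k$ observations have $I=1$. It does not depend on $z$. The distribution of $Y_n$ under $P_{q,z/n}$ is the mixture of the $Q_{n,k}$ with binomial $(n,z/n)$ weights.

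Since $\rho_n(0)$ is bounded, the sequence $Q_{n,0}$ is tight. Its weight in the mixture tends to $e^{-z}>0$. This forces $\rho_n(z)$ to be bounded for each $z$, because otherwise the probability of every bounded interval would tend to zero along a subsequence. In particular $Y_n$ is tight for $z=1$, and therefore $(Q_{n,k})_n$ is tight for each $k$. By a diagonal argument we may assume that $Q_{n,k}$ converges weakly to a probability measure $Q_k$ for each $k$, and that $\rho_n(z)\to\rho(z)$ for each rational $z>0$. For such $z$,
\begin{equation}\label{mixture}
\mathcal N\big(z,\rho(z)^2\big)=e^{-z}\sum_{k\geq0}\frac{z^k}{k!}\,Q_k ,
\end{equation}
where the normal distribution may be degenerate.

We show that \eqref{mixture} is impossible. Let
\[
H(z)=e^{-z}\sum_{k\geq0}\frac{z^k}{k!}\int x^2\,dQ_k(x)-z^2 .
\]
By \eqref{mixture}, the series converges and $H(z)=\rho(z)^2$ at every rational $z>0$. So $H$ is an entire function. Taking characteristic functions in \eqref{mixture} and using the identity theorem, we get, for all $u\in\mathbb R$ and $z\in\mathbb C$,
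\[
\exp\big(\mathrm iuz-u^2H(z)/2\big)=e^{-z}\sum_{k\geq0}\frac{z^k}{k!}\int e^{\mathrm iux}\,dQ_k(x).
\]
The right-hand side has modulus at most $e^{2|z|}$, whence
\[
-u\,\mathrm{Im}\,z-\frac{u^2}2\,\mathrm{Re}\,H(z)\leq2|z| .
\]
Letting $u\to+\infty$ shows that $\mathrm{Re}\,H\geq0$ on $\mathbb C$. By Liouville's theorem applied to $e^{-H}$, the function $H$ is constant. Taking $u=3$ and $z=-\mathrm iy$ then gives $3y-9H(1)/2\leq2y$ for all $y>0$, which is a contradiction. \hfill$\Box$

\heading{BIBLIOGRAPHY}
Ahmad, I.A. 1993. Modification of some goodness-of-fit statistics to yield asymptotically normal null distributions. \textit{Biometrika} 80, 466--472.

\noindent Bahadur, R.R., and L.J. Savage. 1956. The nonexistence of certain statistical procedures in nonparametric problems. \textit{Annals of Mathematical Statistics} 27, 1115--1122.

\noindent B\"ucher, A., and C. Pakzad. 2024. Testing for independence in high dimensions based on empirical copulas. \textit{Annals of Statistics} 52, 311--334.

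\noindent Chatterjee, A., and A. Ramdas. 2025. A martingale kernel two-sample test. ArXiv:2510.11853.

\noindent Chen, L.H.Y., and Q.-M. Shao. 2007. Normal approximation for nonlinear statistics using a concentration inequality approach. \textit{Bernoulli} 13, 581--599.

\noindent Gretton, A., O. Bousquet, A. Smola, and B. Sch\"olkopf. 2005. Measuring statistical dependence with Hilbert-Schmidt norms. In \textit{Algorithmic Learning Theory}, 63--77. Berlin: Springer.

\noindent Laumann, F., Z. Liu, and M. Barahona. 2026. A martingale kernel independence test. ArXiv:2605.22549.

\noindent Li, T., and M. Yuan. 2019. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. ArXiv:1909.03302.

\noindent Liu, Z., R.L. Peach, and M. Barahona. 2025. Permutation-free high-order interaction tests. In \textit{Proceedings of the 42nd International Conference on Machine Learning}.

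\noindent Makigusa, N., and K. Naito. 2020. Asymptotic normality of a consistent estimator of maximum mean discrepancy in Hilbert space. \textit{Statistics and Probability Letters} 156, 108596.

\noindent Manfoumbi Djonguet, T.K., and G.M. Nkiet. 2022. Kernel-based method for joint independence of functional variables. ArXiv:2208.06940.

\noindent Pfister, N., P. B\"uhlmann, B. Sch\"olkopf, and J. Peters. 2018. Kernel-based tests for joint independence. \textit{Journal of the Royal Statistical Society Series B} 80, 5--31.

\noindent Pinelis, I., and R. Molzon. 2016. Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. \textit{Electronic Journal of Statistics} 10, 1001--1063.

\noindent Shao, Q.-M., and W.-X. Zhou. 2016. Cram\'er type moderate deviation theorems for self-normalized processes. \textit{Bernoulli} 22, 2029--2079.

\noindent Shekhar, S., I. Kim, and A. Ramdas. 2023. A permutation-free kernel independence test. \textit{Journal of Machine Learning Research} 24. ArXiv:2212.09108.

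\noindent Wynne, G., and A.B. Duncan. 2022. A kernel two-sample test for functional data. \textit{Journal of Machine Learning Research} 23(73), 1--51.

\noindent Yao, S., X. Zhang, and X. Shao. 2018. Testing mutual independence in high dimension via distance covariance. \textit{Journal of the Royal Statistical Society Series B} 80, 455--480.

\end{document}
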